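# The speed-up of two-level coarse-grained Monte Carlo in lattice systems with short and long range interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalligiannaki, Katsoulakis, Plecháč and Vlachos compared the spectral gap of their two-level coarse-grained Monte Carlo method with that of the Metropolis–Hastings method. Their comparison can show that the two-level chain is not much slower, but it cannot detect the acceleration caused by coarse moves. We determine this acceleration up to constants. For cells of side $q$ in dimension $d$, the ratio of the two gaps is of order $q^2$ for particle exchanges between cells. When whole cells are reconstructed from an accurate coarse model, it is of order $q^d$ for spin flips and $q^{d+2}$ for spin exchanges. The constants do not depend on the volume, the coverage, the cell size or the interaction range. The long-range potential may have any strength and sign, so metastable and pattern-forming regimes are included. The comparison extends to the low-lying spectrum and to the variance of ergodic averages.

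## 1. Introduction

The aim of this work is to find how much faster a two-level coarse-grained Monte Carlo (CGMC) chain relaxes than the Metropolis–Hastings (MH) chain that it replaces. The method was introduced in [1, 2]. It samples a Gibbs measure $\mu$ on a lattice divided into cells of side $q$, and each step has two stages.

1. A change of the cell occupation numbers is proposed and tested against a coarse model.
2. A microscopic configuration with the new occupation numbers is reconstructed and tested against $\mu$.

The main result of [1], Theorem 2 there, relates the spectral gaps of the two-level kernel $\mathcal K_{CG}$ and the MH kernel $\mathcal K_c$:
$$
\mathcal A\,\underline\gamma\,\lambda(\mathcal K_c)\le\lambda(\mathcal K_{CG})\le\bar\gamma\,\lambda(\mathcal K_c).\tag{1}
$$
Here $\mathcal A\le1$ measures the loss of acceptance probability, and $\underline\gamma,\bar\gamma$ bound the ratio of the two proposal probabilities over all transitions. If both chains propose single spin flips, then $\underline\gamma=\bar\gamma=1$. This is the case worked out in [1], where it is concluded that the method saves operations per step but in general does not equilibrate in fewer steps.

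The situation changes when a coarse move is not a microscopic move. This happens in surface diffusion, where particles pass from cell to cell, and whenever a whole cell is reconstructed. Then no finite $\bar\gamma$ exists, and for cell-to-cell exchanges $\underline\gamma=0$ as well. We prove that, up to constants, $\underline\gamma$ and $\bar\gamma$ can be replaced by one and the same number $G$:
$$
c\,\mathcal A\,G\,\lambda(\mathcal K_c)\le\lambda(\mathcal K_{CG})\le C\,G\,\lambda(\mathcal K_c).\tag{2}
$$

| Gain $G$ | one particle is reconstructed | whole cells are reconstructed |
|---|---|---|
| spin flip | $1$ | $q^{d}$ |
| spin exchange | $q^{2}$ | $q^{d+2}$ |

The entry $1$ is the case covered by (1), and the other three are new. The lower bound in (2) cannot come from a direct comparison of Dirichlet forms, because the corresponding inequality between the forms is false. We show instead that every function of small two-level energy is close to a function whose MH energy is $G$ times smaller.

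Several lines of earlier work are related. The two-stage test is a form of delayed acceptance [3]. The later comparisons for such kernels [4, 5] concern the MH chain with the same proposal, which delayed acceptance cannot outperform. The factor $q^2$ is suggested by the diffusive rescaling of time in the approximate coarse-grained process of Katsoulakis and Vlachos [6]. When the full Gibbs measure satisfies a high-temperature condition, the gaps can be estimated separately; see [7, 8, 9] for exchanges and [10, 11] for block updates. Such conditions exclude the metastable regimes, where the gaps can be exponentially small and separate estimates of their exponents do not determine their ratio.

The closest result known to us that needs no mixing assumption is the gap amplification theorem of Anshu, Arad and Vidick [12] for frustration-free Hamiltonians. It uses blocks larger than the interaction range, and the detectability lemma behind it deteriorates with the number of interacting neighbours. In CGMC the cells are smaller than the range, and that number is unbounded. Our proof commutes gradients with a block generator, in the spirit of the discrete Bochner method of [13]. It also telescopes variances over nested boxes, as in the martingale method of [7].

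Section 2 describes the systems and Section 3 the algorithms. Section 4 states and proves the comparison. Section 5 applies it to two models of [1]. Three auxiliary lemmas are proved in Appendix A.

## 2. Lattice systems at equilibrium

Let $\Lambda=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$, and let $|x|$ denote the sup-distance to the origin. The energy of $\sigma\in\{0,1\}^\Lambda$ is $H=H_s+H_l$, where
$$
H_s=-\tfrac12\sum_{x\ne y}K(x-y)\sigma(x)\sigma(y)+\sum_xh(x)\sigma(x),\qquad
H_l=-\tfrac12\sum_{x\ne y}J(x-y)\sigma(x)\sigma(y).
$$
For **spin flips** the state space is $\Sigma=\{0,1\}^\Lambda$. For **spin exchanges** it is the set $\Sigma$ of configurations with a fixed number of particles, strictly between $0$ and $N$. In both cases $\mu\propto e^{-\beta H}$ on $\Sigma$.

Let $L\ge1$ and $\psi(x)=L^{-d}(1+|x|/L)^{-d-1}$. We make three assumptions.

**(A1)** $K$ is an even function on $\mathbb Z^d$ that vanishes for $|x|>S$, where $1\le S<n/2$. Also $\beta|K|\le b$ and $\beta|h|\le b$.

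**(A2)** $J$ is an even function on $\Lambda$. For all $x$ and all unit coordinate vectors $e$,
$$
\beta|J(x)|\le b\,\psi(x),\qquad \beta|J(x+e)-J(x)|\le b\,L^{-1}\psi(x).
$$

**(A3)** The short-range system *alone* has bounded susceptibility. That is, for every finite $B\subset\mathbb Z^d$, $t\in[0,1]$ and $g\in\mathbb R^B$, the covariance matrix of the measure on $\{0,1\}^B$ proportional to
$$
\exp\Big(\tfrac{t\beta}{2}\sum_{x\ne y}K(x-y)\sigma(x)\sigma(y)+g\cdot\sigma\Big)
$$
has operator norm at most $\chi$.

The constant $b$ is arbitrary. Assumption (A2) covers smooth Kac potentials of range $L$. Assumption (A3) does not involve $J$, and it holds in each of the following cases.

- $K=0$. More generally $\beta\sum_{x\neq0}|K(x)|<4$ suffices, by the covariance estimate under Dobrushin's condition [14].
- $d=1$, with any $K$ and $\beta$. The spins in successive intervals of length $S$ form a Markov chain whose transition rows are comparable uniformly in $g$, so covariances decay geometrically.
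- $K\ge0$, with $\beta$ below the critical value of the short-range Ising ferromagnet. Its covariances are nonnegative and largest at zero magnetic field [15], where they are summable [16].

Throughout, $c,C,\delta$ are positive constants depending only on $d,S,b,\chi$, and $\asymp$ denotes equality up to such constants. We have $\sum_x\psi(x)\le C$, and $\psi(x)\asymp\psi(y)$ when $|x-y|\le4L$. Changing one spin changes $\beta H$ by at most $C$. Hence configurations that differ at boundedly many sites have comparable probabilities.

Norms and inner products are those of $L^2(\mu)$. We write $E_B$, $\mathrm{Var}_B$, $\mathrm{Cov}_B$ for moments conditional on the spins outside $B$, and
$$
v_B(f)^2=\mu[\mathrm{Var}_Bf]=\|f-E_Bf\|^2 .
$$
Let $\sigma^x$ be $\sigma$ flipped at $x$, and $\sigma^{xy}$ be $\sigma$ with the spins at $x,y$ interchanged. Put $\nabla_xf=f(\sigma^x)-f(\sigma)$ and $\nabla_{xy}f=f(\sigma^{xy})-f(\sigma)$.

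The MH kernel $\mathcal K_c$ proposes a flip at a uniform site, or an exchange across a uniform nearest-neighbour bond. It accepts with probability $\min\{1,e^{-\beta\Delta H}\}$. Its Dirichlet form $\mathcal E_c(f)=\langle f,(I-\mathcal K_c)f\rangle$ satisfies
$$
\mathcal E_c\asymp N^{-1}\mathcal D,\qquad
\mathcal D(f)=\sum_x\|\nabla_xf\|^2\ \text{ (flips)},\qquad
\mathcal D(f)=\sum_{x\sim y}\|\nabla_{xy}f\|^2\ \text{ (exchanges)}.\tag{3}
$$

## 3. Two-level Metropolis–Hastings methods

Let $q$ divide $n$, with $n\ge4q$. Divide $\Lambda$ into $M=N/Q$ cubic cells $C_k$ of volume $Q=q^d$, and set $\eta(k)=\sum_{x\in C_k}\sigma(x)$. We write $k\sim l$ if two cells share a face.

The coarse Hamiltonians $\bar H(\eta)$ and $\bar H_l(\eta)$ are the averages of $H$ and $H_l$ over all permutations of sites within cells. In both algorithms below, a rejection leaves the state unchanged.

### 3.1. Reconstruction of one particle

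**Algorithm 1 (particle updates).**

- **Step 1.** For flips, choose a uniform cell $k$. Propose to add a particle with probability $1-\eta(k)/Q$, and otherwise to remove one. For exchanges, choose a uniform pair $k\sim l$. Propose a transfer from $k$ to $l$ with probability $\eta(k)(Q-\eta(l))/Q^2$, the reverse transfer with the analogous probability, and otherwise no move.
- **Step 2.** Accept with probability $\alpha_{CG}=\min\{1,e^{-\beta\Delta\bar H}\}$.
- **Step 3.** Choose the particle to be removed and the vacancy to be filled, as applicable, uniformly in their cells.
- **Step 4.** Accept with probability $\alpha_f=\min\{1,e^{-\beta(\Delta H-\Delta\bar H)}\}$.

One may use $\bar H_l$ in place of $\bar H$. The flip version is that of [1, Appendix B], and the exchange version is its counterpart for the coarse diffusion moves of [6].

Each flip has transition probability $\alpha_{CG}\alpha_f/N$. Each exchange between sites of adjacent cells has transition probability $\alpha_{CG}\alpha_f/(dMQ^2)$. The kernel is therefore $\mu$-reversible. Put $\mathcal A=\min\alpha_{CG}\alpha_f$. Both energy differences are bounded, so $\mathcal A\ge c$. The Dirichlet form satisfies
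$$
c\mathcal A N^{-1}\bar{\mathcal D}\le\mathcal E_{CG}\le CN^{-1}\bar{\mathcal D},\tag{4}
$$
where $\bar{\mathcal D}=\mathcal D$ for flips, and for exchanges
$$
\bar{\mathcal D}(f)=Q^{-1}\sum_{k\sim l}\ \sum_{x\in C_k,\,y\in C_l}\|\nabla_{xy}f\|^2 .
$$

### 3.2. Reconstruction of whole cells

A *block* is a cell for flips, and a union of two adjacent cells for exchanges. Let $\mu^{(0)}$ be any positive reference measure on $\Sigma$. It specifies both a coarse model and a reconstruction law.

**Algorithm 2 (cell updates).**

- **Step 1.** Choose a uniform block $B$. Draw $\eta'$ from its law under $\mu^{(0)}(\cdot\mid\sigma_{B^c})$. This coarse heat-bath move is always accepted.
- **Step 2.** Reconstruct $\sigma'$ from $\mu^{(0)}(\cdot\mid\eta',\sigma_{B^c})$.
- **Step 3.** Accept with probability $\min\{1,\mu(\sigma')\mu^{(0)}(\sigma)/(\mu(\sigma)\mu^{(0)}(\sigma'))\}$.

Let $\mu_B$ and $\mu_B^{(0)}$ be the conditional laws in $B$. Let $\mathcal A$ be the minimum of $\mu_B^{(0)}/\mu_B$ over all blocks and configurations. Given $B$, the probability of moving to $\sigma'\neq\sigma$ is
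$$
\mu_B(\sigma')\min\Big\{\frac{\mu_B^{(0)}(\sigma')}{\mu_B(\sigma')},\frac{\mu_B^{(0)}(\sigma)}{\mu_B(\sigma)}\Big\}\ge\mathcal A\,\mu_B(\sigma').
$$
This kernel is $\mu_B$-reversible, so its Dirichlet form is at most twice the variance. Hence
$$
c\mathcal A M^{-1}\mathcal U\le\mathcal E_{CG}\le CM^{-1}\mathcal U,\qquad \mathcal U(f)=\sum_{\text{blocks }B}v_B(f)^2.\tag{5}
$$

The standard choice is $\mu^{(0)}\propto e^{-\beta H_s-\beta\bar H_l}$. For $K=0$ and constant $h$, it gives the coarse measure and the uniform reconstruction of [1].

For $q\le L$, cell averaging changes $\beta J(x-y)$ by at most $C(q/L)\psi(x-y)$. So one flip changes $\beta(H_l-\bar H_l)$ by at most $Cq/L$, and the standard choice has
$$
\mathcal A\ge\exp(-Cq^{d+1}/L).\tag{6}
$$

## 4. Comparison of relaxation times

For a reversible kernel $\mathcal K$, let $\lambda(\mathcal K)=\lambda_1(\mathcal K)\le\lambda_2(\mathcal K)\le\cdots$ be the eigenvalues of $I-\mathcal K$ on functions of mean zero. For such a function let $\mathcal V(\mathcal K,f)=\langle f,(I-\mathcal K)^{-1}f\rangle$. The asymptotic variance of the ergodic average of $f$ is $2\mathcal V(\mathcal K,f)-\|f\|^2$.

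Set $\Gamma=1$ for flips and $\Gamma=q^2$ for exchanges. Set $N_*=N$ for particle updates and $N_*=M$ for cell updates. The gain in the table of Section 1 is $G=\Gamma N/N_*$.

**Theorem 1.** *Assume (A1)–(A3). There are $\delta,c,C>0$, depending only on $d,S,b,\chi$, such that the following holds for Algorithm 1 when $q\le L$, and for Algorithm 2 when $q\le\delta L$.*

*(i) The spectral gaps satisfy*
$$
c\,\mathcal A\,G\,\lambda(\mathcal K_c)\le\lambda(\mathcal K_{CG})\le C\,G\,\lambda(\mathcal K_c).
$$

*(ii) For every $j$,*
$$
c\,\mathcal A\min\{G\lambda_j(\mathcal K_c),N_*^{-1}\}\le\lambda_j(\mathcal K_{CG})\le C\,G\,\lambda_j(\mathcal K_c).
$$

*(iii) For every $f$ of mean zero,*
$$
\frac{c\,\mathcal V(\mathcal K_c,f)}{G}\le\mathcal V(\mathcal K_{CG},f)\le\frac C{\mathcal A}\Big(\frac{\mathcal V(\mathcal K_c,f)}{G}+N_*\|f\|^2\Big).
$$

*In particular $\lambda(\mathcal K_{CG})\asymp G\lambda(\mathcal K_c)$ for Algorithm 1. The same is true for Algorithm 2 with the standard reference measure if, in addition, $q^{d+1}\le L$.*

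**Remarks.**

1. A particle update needs one coarse and at most one microscopic energy difference. The gain $q^2$ is therefore a gain in computational work. A cell update rewrites up to $2Q$ spins, and there $G$ compares numbers of steps.

2. The inequality $\mathcal E_{CG}\ge cG\mathcal E_c$ is false for large $q$. For particle exchanges, $f=\sigma(0)$ has $\mathcal E_{CG}(f)\asymp\mathcal E_c(f)$. For flips with cell updates, $f=\prod_x(2\sigma(x)-1)$ has $\mathcal E_c(f)\ge c$ and $\mathcal E_{CG}(f)\le2$.

3. The upper bounds on the eigenvalues for cell updates hold for any reversible update of a uniformly chosen block. So, when $\mathcal A\ge c$, no other such update improves the order of the gap.

4. The factor $\mathcal A$ cannot be dropped. Take flips, $K=J=0$ and a product measure $\mu^{(0)}$. Algorithm 2 is then a product of independence samplers, so $\lambda(\mathcal K_{CG})=\mathcal A/M$ by [17]. On the other hand $\lambda(\mathcal K_c)\asymp1/N$.

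### 4.1. Auxiliary estimates

The next three lemmas are proved in Appendix A. The first one fixes $\delta\in(0,1]$. Call a box *small* if its sides contain at most $\min\{2\delta L,n/2\}$ sites.

**Lemma 2.** *There is $\delta$ such that, for every small box $B$ and every outside configuration,*
$$
\mathrm{Var}_Bf\le C\sum_{x\in B}E_B(\nabla_xf)^2\ \text{ (flips)},\qquad
\mathrm{Var}_Bf\le \frac C{|B|}\sum_{x,y\in B}E_B(\nabla_{xy}f)^2\ \text{ (exchanges)}.
$$

**Lemma 3.** *For exchanges and $1\le r\le q$,*
$$
Q^{-1}\sum_{|x-y|\le2q}\|\nabla_{xy}f\|^2\le Cq^2\mathcal D(f),\qquad
r^{-d}\sum_{|x-y|\le r}\|\nabla_{xy}f\|^2\le C\bar{\mathcal D}(f).
$$

**Lemma 4.** *We have $\lambda(\mathcal K_c)\le C/N$ for flips and $\lambda(\mathcal K_c)\le C/(Nn^2)$ for exchanges.*

### 4.2. Regularity of slow functions

A *move* $a$ is a birth at a given site, a death at a given site, or a jump from one given site to another. Its support $s(a)$ consists of the one or two sites involved. The move is a bijection from the set $\Sigma_a$ of configurations where it is possible onto $\Sigma_{a^{-1}}$. Put
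$$
W_a(\sigma)=\mathbf 1_{\Sigma_a}(\sigma)\sqrt{\mu(a\sigma)/\mu(\sigma)},\qquad \mu_a=W_a\mu,\qquad\nabla_af=f\circ a-f .
$$
Then $a$ carries $\mu_a$ to $\mu_{a^{-1}}$. Let $\|\cdot\|_a$ be the norm of $L^2(\mu_a)$, and let $E_B^a$ be conditional expectation under $\mu_a$ given the spins outside $B$. On $\Sigma_a$ define the remainder
$$
R_{a,B}f=E_B^af-E_Bf=\frac{\mathrm{Cov}_B(f,W_a)}{E_BW_a}.
$$
With the convention $0/0=0$,
$$
\|R_{a,B}f\|_a^2=\mu\Big[\frac{\mathrm{Cov}_B(f,W_a)^2}{E_BW_a}\Big].\tag{7}
$$

The following lemma holds for any positive measure $\mu$ on $\Sigma$.

**Lemma 5.** *Let $\mathcal M$ be a family of moves closed under inversion, and let $\mathcal L=\sum_Bw_B(I-E_B)$ with $w_B\ge0$. Put*
$$
\|f\|_{\mathcal M}^2=\sum_{a\in\mathcal M}\|\nabla_af\|_a^2,\qquad
\mathcal R_a(f)=\sum_{B\not\supset s(a)}w_B\|R_{a,B}f\|_a .
$$
*Suppose that $\sum_{B\supset s(a)}w_B\ge\kappa>0$ for all $a\in\mathcal M$, and that $\sum_a\mathcal R_a(f)^2\le\Theta\langle f,\mathcal Lf\rangle$ for all $f$. Then for every $f$ there is $g$ with*
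$$
\|f-g\|^2\le2\kappa^{-1}\langle f,\mathcal Lf\rangle,\qquad
\|g\|_{\mathcal M}^2\le16\,\Theta\kappa^{-2}\langle f,\mathcal Lf\rangle .
$$

*Proof.* Two configurations in $\Sigma_a$ agree outside $B$ exactly when their images under $a$ do. Hence $E_B^a(f\circ a)=(E_B^{a^{-1}}f)\circ a$, and therefore
$$
\nabla_aE_Bf=E_B^a\nabla_af+R_{a,B}f-(R_{a^{-1},B}f)\circ a .
$$
If $s(a)\subset B$, then $\nabla_aE_Bf=0$. Consequently
$$
\nabla_a\mathcal Lf=\sum_{B\supset s(a)}w_B\nabla_af+\sum_{B\not\supset s(a)}w_B\Big[(I-E_B^a)\nabla_af-R_{a,B}f+(R_{a^{-1},B}f)\circ a\Big].
$$
Take the inner product with $\nabla_af$ in $L^2(\mu_a)$. Each $I-E_B^a$ is an orthogonal projection there, so its contribution is nonnegative. We obtain
$$
\kappa\|\nabla_af\|_a\le\|\nabla_a\mathcal Lf\|_a+\mathcal R_a(f)+\mathcal R_{a^{-1}}(f).
$$
Taking the $\ell^2$ norm over $a$ gives, for every $f$,
$$
\kappa\|f\|_{\mathcal M}\le\|\mathcal Lf\|_{\mathcal M}+2\sqrt\Theta\,\langle f,\mathcal Lf\rangle^{1/2}.\tag{8}
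$$

Let $g$ be the projection of $f$ onto the eigenspaces of $\mathcal L$ with eigenvalues in $[0,\kappa/2]$. The bound on $\|f-g\|$ is immediate. Applying (8) successively to $g,\mathcal Lg,\dots,\mathcal L^{k-1}g$ yields
$$
\|g\|_{\mathcal M}\le\|(\mathcal L/\kappa)^kg\|_{\mathcal M}+\frac{2\sqrt\Theta}{\kappa}\sum_{j<k}2^{-j}\langle f,\mathcal Lf\rangle^{1/2}.
$$
The first term tends to zero as $k\to\infty$, since the space is finite-dimensional. ∎

We now bound the remainders for the Gibbs measure. All moves below have supports of diameter at most $2L$. Fix a site $x_a\in s(a)$ for each move.

**Lemma 6.** *Let $B$ be a small box and $z_B\in B$.*

*(a) If $\operatorname{dist}(s(a),B)>S$, then*
$$
\|R_{a,B}f\|_a\le C\varepsilon_a|B|^{1/2}\psi(x_a-z_B)\,v_B(f),
$$
*where $\varepsilon_a=1/L$ for nearest-neighbour jumps and $\varepsilon_a=1$ otherwise.*

*(b) Consider a family of moves, none supported inside $B$, such that each site lies in the supports of at most $\Delta$ of them. Then*
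$$
\sum_a\|R_{a,B}f\|_a^2\le C\Delta\,v_B(f)^2 .
$$

*Proof.* Extend $W_a$ to $\{0,1\}^\Lambda$ by the formula $e^{-\beta\Delta H/2}$ where the move is possible, and by $0$ elsewhere. Its nonzero values lie in $[c,C]$. Let $o_z(Z)=\max|\nabla_zZ|$. By (A1) and (A2),
$$
o_z(W_a)\le C\sum_{x\in s(a)}\big(\mathbf 1_{|z-x|\le S}+\psi(z-x)\big).\tag{9}
$$
If $\operatorname{dist}(z,s(a))>S$, then $K$ does not contribute. For a jump from $x$ to $y$, the spin at $z$ then enters $\Delta H$ with coefficient $J(x-z)-J(y-z)$. Thus
$$
o_z(W_a)\le C\varepsilon_a\psi(z-x_a)\qquad\text{if }\operatorname{dist}(z,s(a))>S.\tag{10}
$$

Fix the configuration outside $B$. For flips put $\rho=1$. For exchanges this configuration fixes the number $m$ of particles in $B$, and we put $\rho=\min\{m,|B|-m\}/|B|$. Since one exchange alters probabilities by a bounded factor,
$$
E_B\sigma(z)\asymp m/|B|,\qquad E_B(1-\sigma(z))\asymp1-m/|B|\qquad(z\in B).
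$$
So two spins in $B$ differ with conditional probability at most $C\rho$. Also $|\nabla_{zz'}Z|\le o_z(Z)+o_{z'}(Z)$. In both ensembles Lemma 2 now gives
$$
\mathrm{Var}_BZ\le C\rho\sum_{z\in B}o_z(Z)^2.\tag{11}
$$

(a) Here $s(a)\cap B=\emptyset$, so $E_BW_a$ is either $0$ or at least $c$. In (7) use $\mathrm{Cov}_B(f,W_a)^2\le\mathrm{Var}_Bf\,\mathrm{Var}_BW_a$, and then apply (10) and (11).

(b) Discard the moves with $E_BW_a=0$. Each remaining move has $E_BW_a\ge c\rho$: a birth or death has no site in $B$, and a jump has at most one. Put
$$
t_a=\frac{\mathrm{Cov}_B(f,W_a)}{E_BW_a},\qquad Z=\sum_at_aW_a,\qquad \Xi=\sum_at_a^2E_BW_a=\mathrm{Cov}_B(f,Z).
$$
By (9) and Young's convolution inequality,
$$
\sum_zo_z(Z)^2\le C\sum_x\Big(\sum_{a:\,x\in s(a)}|t_a|\Big)^2\le C\Delta\sum_at_a^2 .
$$
With (11), this gives $\mathrm{Var}_BZ\le C\Delta\,\Xi$. Since $\Xi^2\le\mathrm{Var}_Bf\,\mathrm{Var}_BZ$, we get $\Xi\le C\Delta\,\mathrm{Var}_Bf$. Integrate over the outside configuration and use (7). ∎

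The next two propositions produce the factors $q^d$ and $q^2$, respectively.

**Proposition 7.** *Let $q\le\delta L$. In both ensembles, for every $f$ there is $g$ with*
$$
\|f-g\|^2+\bar{\mathcal D}(g)\le C\,\mathcal U(f).
$$

*Proof.* We apply Lemma 5 with weight $1$ on each block of Section 3.2. These blocks are small boxes, and $\langle f,\mathcal Lf\rangle=\mathcal U(f)$.

For flips, let $\mathcal M$ consist of all births and deaths, and put $\Delta=2$. For exchanges, let $\mathcal M$ consist of all jumps between adjacent cells, and put $\Delta=4dQ$. In both cases $\kappa=1$ and $\|f\|_{\mathcal M}^2\asymp\Delta\bar{\mathcal D}(f)$.

Split $\mathcal R_a=\mathcal R_a^{\rm near}+\mathcal R_a^{\rm far}$ according to whether or not $\operatorname{dist}(s(a),B)\le S$. Each move has at most $C$ near blocks. So Cauchy–Schwarz and Lemma 6(b) give
$$
\sum_a(\mathcal R_a^{\rm near})^2\le C\Delta\,\mathcal U(f).
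$$
For the far blocks, note that $\sum_B\psi(x-z_B)\le C/Q$. Lemma 6(a) and Cauchy–Schwarz give
$$
(\mathcal R_a^{\rm far})^2\le CQ\Big(\sum_B\psi(x_a-z_B)v_B(f)\Big)^2\le C\sum_B\psi(x_a-z_B)v_B(f)^2 .
$$
The sum of this over $a$ is at most $C\Delta\,\mathcal U(f)$. Lemma 5 therefore applies with $\Theta=C\Delta$. ∎

**Proposition 8.** *For exchanges and any $q$, for every $f$ there is $g$ with*
$$
\|f-g\|^2+\min\{q,L\}^2\,\mathcal D(g)\le C\,\bar{\mathcal D}(f).
$$

*Proof.* Let $\ell=\lfloor\min\{q,\delta L\}/2\rfloor$. If $\ell\le1$, then $\min\{q,L\}\le C$, and we take $g=f$ and use Lemma 3 with $r=1$. So assume $\ell\ge2$, in which case $\ell\asymp\min\{q,L\}$.

*An auxiliary generator.* Let $B(z,r)=\{x:|x-z|\le r\}$ and $v_{z,r}=v_{B(z,r)}(f)$. For $r<0$ the box is empty and $v_{z,r}=0$. Define
$$
\mathcal L=\sum_{z\in\Lambda}\sum_{r\ge0}w_r\,(I-E_{B(z,r)}),\qquad w_r=\ell^{-d-2}(\ell-r)_+ .
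$$
All boxes of positive weight are small, and $\sum_rw_r\le\ell^{-d}$. The quantity $v_{z,r}$ is nondecreasing in $r$. Hence Lemmas 2 and 3 give
$$
\langle f,\mathcal Lf\rangle\le\ell^{-d}\sum_zv_{z,\ell-1}^2\le C\ell^{-d}\sum_{|x-y|\le2\ell}\|\nabla_{xy}f\|^2\le C\bar{\mathcal D}(f).\tag{12}
$$

Let $\mathcal M$ be the family of nearest-neighbour jumps, so that $\|f\|_{\mathcal M}^2\asymp\mathcal D(f)$. A bond lies in $2r(2r+1)^{d-1}$ boxes of radius $r$, so we may take $\kappa=c$. By Lemma 5 and (12), it remains to prove
$$
\sum_a\mathcal R_a(f)^2\le C\ell^{-2}\langle f,\mathcal Lf\rangle.\tag{13}
$$

*Splitting the remainders.* Call $B=B(z,r)$ *near* $a$ if $r<\ell$, $s(a)\not\subset B$ and $\operatorname{dist}(s(a),B)\le S$. In that case both sites of $s(a)$ are at distance between $r$ and $r+S+1$ from $z$. Two facts follow.

- Each move has at most $C\ell^d$ near boxes.
- The inner box $B^-=B(z,r-S-1)$ is empty or at distance greater than $S$ from $s(a)$.

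The tower property for $\mu$ and for $\mu_a$ gives
$$
R_{a,B}f=R_{a,B}(E_{B^-}f)+E_B^a\,R_{a,B^-}f .
$$
The operator $E_B^a$ is a contraction of $L^2(\mu_a)$, and $v_{B^-}(f)\le v_B(f)$. Apply Lemma 6(a) to $B^-$ if $B$ is near $a$, and to $B$ itself if $\operatorname{dist}(s(a),B)>S$. This yields $\mathcal R_a\le\mathcal R_a'+\mathcal R_a''$, where
$$
\mathcal R_a'=\frac{C\ell^{d/2}}{L}\sum_{z,r}w_r\,\psi(x_a-z)\,v_{z,r},\qquad
\mathcal R_a''=\sum_{B(z,r)\text{ near }a}w_r\,\|R_{a,B(z,r)}(E_{B^-}f)\|_a .
$$

*The long-range term.* We have $\sum_{z,r}w_r\psi(x_a-z)\le C\ell^{-d}$. By Cauchy–Schwarz,
$$
\sum_a(\mathcal R_a')^2\le CL^{-2}\sum_a\sum_{z,r}w_r\psi(x_a-z)v_{z,r}^2\le CL^{-2}\langle f,\mathcal Lf\rangle .
$$

*The boundary term.* Orthogonality of nested conditional expectations gives
$$
v_B(E_{B^-}f)^2=v_{z,r}^2-v_{z,r-S-1}^2 .
$$
Use Cauchy–Schwarz over the near boxes, then Lemma 6(b) with $\Delta=4d$, and then summation by parts:
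$$
\sum_a(\mathcal R_a'')^2\le C\ell^d\sum_{z,r}w_r^2\,\big(v_{z,r}^2-v_{z,r-S-1}^2\big)
=C\ell^d\sum_{z,r}\big(w_r^2-w_{r+S+1}^2\big)\,v_{z,r}^2 .
$$
The linear profile of the weights gives $w_r^2-w_{r+S+1}^2\le2(S+1)\ell^{-d-2}w_r$. So the right side is at most $C\ell^{-2}\langle f,\mathcal Lf\rangle$. Since $\ell\le L$, this proves (13). ∎

### 4.3. Proof of Theorem 1

For flips, $\bar{\mathcal D}=\mathcal D$, and $\mathcal U\le C\mathcal D$ by Lemma 2 when $q\le\delta L$. For exchanges, two sites of a block are within distance $2q$ and share at most $2d$ blocks. Lemmas 2 and 3 then give $\bar{\mathcal D}\le Cq^2\mathcal D$ and, when $q\le\delta L$, also $\mathcal U\le Cq^2\mathcal D$. By (3)–(5), in all four cases
$$
\mathcal E_{CG}\le CN_*^{-1}\Gamma\,\mathcal D\le CG\,\mathcal E_c.\tag{14}
$$

For the lower bound we claim that for every $f$ there is $g$ with
$$
\mathcal E_{CG}(f)\ge c\mathcal AN_*^{-1}\big(\|f-g\|^2+\Gamma\mathcal D(g)\big).\tag{15}
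$$

- For particle flips, take $g=f$ in (4).
- For particle exchanges, use (4) and Proposition 8.
- For cell updates with flips, use (5) and Proposition 7.
- For cell updates with exchanges, use (5), apply Proposition 7 to $f$, and apply Proposition 8 to the resulting function.

By (3), the right side of (15) is at least $c\mathcal A\big(N_*^{-1}\|f-g\|^2+G\mathcal E_c(g)\big)$. Minimizing over $g$ in an eigenbasis of $\mathcal K_c$ gives
$$
\min_g\big\{N_*^{-1}\|f-g\|^2+G\mathcal E_c(g)\big\}=\langle f,\Phi(I-\mathcal K_c)f\rangle,\qquad\Phi(s)=\frac{Gs}{1+N_*Gs}.
$$
Together with (14), this proves the operator inequalities
$$
c\mathcal A\,\Phi(I-\mathcal K_c)\ \le\ I-\mathcal K_{CG}\ \le\ CG\,(I-\mathcal K_c).\tag{16}
$$

The function $\Phi$ is increasing, and $\Phi(s)\ge\frac12\min\{Gs,N_*^{-1}\}$. The min–max principle gives (ii).

Lemma 4 gives $N_*G\lambda(\mathcal K_c)=N\Gamma\lambda(\mathcal K_c)\le C$. Hence (ii) with $j=1$ gives (i).

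Inversion reverses the order of positive definite operators, and $1/\Phi(s)=1/(Gs)+N_*$. Inverting (16) on functions of mean zero gives (iii).

The last assertion follows from $\mathcal A\ge c$ for Algorithm 1, and from (6) for Algorithm 2. ∎

## 5. Examples

### 5.1. Ising and Curie–Weiss interactions

The benchmark of [1, Section 5.1] has nearest-neighbour $K$ and $J=J_0/N$. Thus (A2) holds with $L=n$. In $d=1$, Theorem 1 applies for all values of $\beta,K,J_0,h$. In $d\ge2$ it applies for all $J_0$ and $h$ when $K$ satisfies (A3).

Here $\bar H_l=H_l$, so the standard cell update has $\mathcal A=1$. Its reconstruction step samples the short-range model in one cell. For flips we obtain
$$
\lambda(\mathcal K_{CG})\asymp q^d\lambda(\mathcal K_c)\qquad\text{for all }q\le\delta n,
$$
including in the hysteresis regime. With the one-particle reconstruction analysed in [1], the ratio of the gaps is at most $1$.

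### 5.2. Nanopattern formation

The pattern-forming model of [1, Section 6] uses exchanges, $K=0$, and a difference of two Gaussians. In Kac normalization the potential is
$$
J(x)=J_0L^{-d}\big(e^{-|x|_2^2/L^2}-\xi\,e^{-|x|_2^2/(\theta L)^2}\big),
$$
where $|x|_2$ is Euclidean distance on the torus. Assumptions (A1)–(A3) hold for all $\beta,J_0,\xi$ and $\theta>0$. For particle updates,
$$
\lambda(\mathcal K_{CG})\asymp q^2\lambda(\mathcal K_c)\qquad\text{for all }q\le L,
$$
uniformly in $N$, $L$ and the coverage. The chain samples $\mu$ exactly. So cells comparable to the interaction range reduce the work per relaxation time by a factor of order $L^2$, however slowly the patterns rearrange.

## 6. Conclusions

Under (A1)–(A3), coarse moves accelerate the slow modes of the MH chain by the factor $G$, provided that the acceptance constant $\mathcal A$ stays bounded below. The long-range interaction affects only the constants.

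The theorem concerns relaxation times and variances; it does not compare total-variation mixing times up to constants. Its constants are not optimized, and they depend on $b$ and $\chi$. For particle exchanges with $q>L$, the proof places the ratio of the gaps between $cL^2$ and $Cq^2$, and we do not determine it further. We also leave open the case in which the short-range potential violates (A3).

## Appendix A. Proofs of the auxiliary lemmas

### A.1. Proof of Lemma 2

This is a high-temperature estimate on scales below $L$. We follow the localization method of [18, 19], in a form close to its use for conserved dynamics in [9]. Two published results are used.

**(F1)** [20] For a product Bernoulli measure conditioned on having $m$ particles, the walk that deletes a uniform particle and resamples its position has spectral gap at least $1/m$. This is a case of the theorem for strongly log-concave measures.

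**(F2)** [21] If $Y$ is a sum of independent Bernoulli variables with variance $s^2>0$, then
$$
\big|s\,\mathbb P(Y=j)-\varphi((j-\mathbb EY)/s)\big|\le C/s
$$
for all integers $j$. Here $\varphi$ is the standard normal density and $C$ is absolute.

Let $\Omega$ be the cube $\{0,1\}^B$ or one of its slices $\{\sum_x\sigma(x)=m\}$. On $\Omega$ let
$$
\nu[\mathsf M,g]\propto\exp(\tfrac12\sigma\cdot\mathsf M\sigma+g\cdot\sigma),\qquad \zeta(\mathsf M)=\sup_g\|\mathrm{Cov}\,\nu[\mathsf M,g]\| .
$$
The conditional law $\mu_B$ has the form $\nu[\mathsf K+\mathsf J,g]$, with $\mathsf K$ and $\mathsf J$ the matrices of $\beta K$ and $\beta J$ on $B$. Diagonal terms can be absorbed into $g$. We may therefore assume $0\preceq\mathsf K\preceq CI$ and $0\preceq\mathsf J\preceq C\delta^dI$.

*Step 1: localization.* For $\mathsf M\succeq0$, start from $\nu_0=\nu[\mathsf M_0+\mathsf M,g]$ and solve
$$
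d\nu_t(\sigma)=\nu_t(\sigma)\,(\sigma-\nu_t[\sigma])\cdot\mathsf M^{1/2}d\mathbf W_t ,
$$
where $\mathbf W$ is a Brownian motion. Then $\nu_t$ is a martingale, and Itô's formula shows that $\nu_t=\nu[\mathsf M_0+(1-t)\mathsf M,g_t]$ for a random field $g_t$. Moreover
$$
\frac d{dt}\mathbb E\,\mathrm{Var}_{\nu_t}f=-\mathbb E\,|\mathsf M^{1/2}\mathrm{Cov}_{\nu_t}(f,\sigma)|^2\ge-\|\mathsf M\|\,\zeta(\mathsf M_0+(1-t)\mathsf M)\,\mathbb E\,\mathrm{Var}_{\nu_t}f .
$$
Thus $\nu_0=\mathbb E\nu_1$ and
$$
\mathrm{Var}_{\nu_0}f\le\exp\Big(\|\mathsf M\|\int_0^1\zeta(\mathsf M_0+t\mathsf M)\,dt\Big)\,\mathbb E\,\mathrm{Var}_{\nu_1}f.\tag{17}
$$

*Step 2: $\zeta(t\mathsf K)\le C$ for $0\le t\le1$.* On the cube this is (A3). For a slice with $0<m<|B|$, let $\nu=\nu[t\mathsf K,g]$ on the cube and $X=\sum_x\sigma(x)$. Add a constant to $g$ so that $\nu[X]=m$. This does not change the measure on the slice. Put
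$$
\sigma^*(x)=\mathbf 1_{g_x>0},\qquad p_x=e^{-|g_x|},\qquad V(D)=\sum_{x\in D}p_x,\qquad V=V(B).
$$
Given the other spins, the variance of $\sigma(x)$ and the probability that $\sigma(x)\ne\sigma^*(x)$ are both $\asymp p_x$.

Under a product measure, $\mathrm{Var}\,X$ is at most the expected number of disagreements with $\sigma^*$. So (17) on the cube gives $\mathrm{Var}_\nu X\le CV$. We claim that, for all $D\subset B$,
$$
\nu(X=m\mid\sigma_D)\le C(1+V(B\setminus D))^{-1/2},\qquad \nu(X=m)\ge c(1+V)^{-1/2}.\tag{18}
$$

Partition $B$ into the $(S+1)^d$ residue classes modulo $S+1$. The spins in one class are independent given the rest. For the first bound, choose a class $I$ with $V(I\setminus D)\ge cV(B\setminus D)$. Condition on all spins outside $I\setminus D$ and apply (F2).

For the second bound, choose a class $I$ with $V(I)\ge cV$. Given the spins outside $I$, the variance of $X$ is $\asymp V$. By Chebyshev's inequality, its conditional mean is within $C\sqrt V$ of $m$ with probability at least $1/2$. Then (F2) proves the bound whenever $V$ exceeds a constant $V_0$.

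Suppose now that $V\le V_0$. Flipping $\sigma^*$ on a set $Z$ multiplies its probability by $\prod_{x\in Z}p_x$, up to a factor $C^{\pm|Z|}$. Hence $\nu(\sigma^*)\ge e^{-CV}$. Let $j=m-\sum_x\sigma^*(x)$, so that $|j|\le CV$. If $j=0$ we are done. By particle–hole symmetry we may assume $j\ge1$.

Let $X_+$ count the occupied sites in $\{\sigma^*=0\}$. Then $\nu[X_+]\ge j$ and $\binom{X_+}{j}\ge X_+-j+1$. Therefore
$$
1\le\nu\Big[\binom{X_+}{j}\Big]\le C^j\sum_{Z\subset\{\sigma^*=0\},\,|Z|=j}\ \prod_{x\in Z}p_x .
$$
It follows that $\nu(X=m)\ge C^{-2j}\nu(\sigma^*)\ge c$. This proves (18).

Split $B=D_1\sqcup D_2$ with $V(D_i)\ge(V-1)/2$. For $u\in\mathbb R^B$ let $Y_i=\sum_{x\in D_i}u_x(\sigma(x)-\nu[\sigma(x)])$. By (18) and (A3),
$$
\nu[Y_i^2\mid X=m]=\frac{\nu[Y_i^2\,\nu(X=m\mid\sigma_{D_i})]}{\nu(X=m)}\le C\nu[Y_i^2]\le C|u|_2^2 .
$$
This bounds the covariance matrix on the slice and completes Step 2.

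*Step 3: the long-range part.* Let $\zeta_0$ be the constant of Step 2, and put $y(s)=\|\mathsf J\|\int_0^s\zeta(\mathsf K+t\mathsf J)\,dt$. Apply (17) to linear functions, with $\mathsf M_0=\mathsf K$ and $\mathsf M=s\mathsf J$. This gives $\zeta(\mathsf K+s\mathsf J)\le\zeta_0e^{y(s)}$, so $(e^{-y})'\ge-\zeta_0\|\mathsf J\|$ almost everywhere.

Choose $\delta$ so that $\zeta_0\|\mathsf J\|\le1/2$. Then $e^{y(1)}\le2$. Now use (17) first to remove $\mathsf J$ and then to remove $\mathsf K$. This represents $\mu_B$ as a mixture $\mathbb E\nu$ of measures $\nu=\nu[0,g]$, with
$$
\mathrm{Var}_Bf\le C\,\mathbb E\,\mathrm{Var}_\nu f .
$$

*Step 4: the noninteracting measures.* On the cube, the Efron–Stein inequality gives $\mathrm{Var}_\nu f\le\sum_x\nu[(\nabla_xf)^2]$.

On a slice we may assume $1\le m\le|B|/2$, by interchanging particles and holes. Let $\xi$ run over configurations with $m-1$ particles, and let $\xi+x$ denote $\xi$ with a particle added at $x$. Then (F1) reads
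$$
\mathrm{Var}_\nu f\le\sum_\xi\min_{u\in\mathbb R}\sum_{x:\,\xi(x)=0}\nu(\xi+x)\big(f(\xi+x)-u\big)^2 .
$$
Choose $u=f(\xi+y)$ and average over the $|B|-m+1$ vacant sites $y$. This gives
$$
\mathrm{Var}_\nu f\le\frac2{|B|}\sum_{x,y\in B}\nu[(\nabla_{xy}f)^2].
$$
Both bounds are linear in $\nu$ on the right side, so averaging over the mixture proves the lemma. ∎

### A.2. Proof of Lemma 3

We first show that, for distinct sites $x_0,\dots,x_r$,
$$
\|\nabla_{x_0x_r}f\|^2\le Cr\sum_{i<r}\|\nabla_{x_ix_{i+1}}f\|^2.\tag{19}
$$
For finite-range interactions this is the known moving particle lemma; see [9, Lemma 4.1]. We need a constant independent of $L$. We obtain it from an Edwards–Sokal representation [22], a device also used in [11].

*A crude bound.* Suppose $\sigma(x_0)=1$ and $\sigma(x_r)=0$; the other case is symmetric. Move the last particle on the path to $x_r$, one step at a time. Then move the preceding particle to the site just vacated, and continue in this way.

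This reaches $\sigma^{x_0x_r}$ and uses each bond once. Every intermediate configuration differs from $\sigma$ in at most four sites of the path. So it has probability comparable to $\mu(\sigma)$, and it arises from at most $Cr^4$ initial configurations. Cauchy–Schwarz gives (19) with $Cr^5$ in place of $Cr$.

*Free sites.* Write $-\beta H=\text{const}+\sum_Tu_T$, where $T$ runs over sites and pairs of sites. Here $u_T\ge0$ depends only on the spins in $T$, and $\sum_{T\ni z}\max u_T\le C_0$ for every $z$.

Given $\sigma$, mark each $T$ independently with probability $1-e^{-u_T(\sigma)}$. Call a site *free* if it belongs to no marked set. The joint weight of $\sigma$ and the marked family $\omega$ is proportional to $\prod_{T\in\omega}(e^{u_T(\sigma)}-1)$. So, given $\omega$, the law of $\sigma$ is invariant under permutations of the free sites.

Given $\sigma$, two specified sites are both free with probability at least $e^{-2C_0}$. We also use Finner's inequality [23]: if events are determined by independent variables, and each variable affects at most two of them, then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/2}$. It shows that, given $\sigma$, any $s$ specified sites are all non-free with probability at most $\vartheta^s$, where $\vartheta=(1-e^{-C_0})^{1/2}$.

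Suppose $x_0$ and $x_r$ are free. Their transposition is then a product of transpositions of consecutive free sites on the path, each used at most twice. All of these preserve the law given $\omega$. Apply the triangle and Cauchy–Schwarz inequalities under that law, and average over $\omega$:
$$
e^{-2C_0}\|\nabla_{x_0x_r}f\|^2\le4r\sum_{i<j}\vartheta^{\,j-i-1}\|\nabla_{x_ix_j}f\|^2 .
$$
Insert the crude bound on the right. Since $\sum_ss^6\vartheta^{s-1}<\infty$, this proves (19).

*The first inequality.* For each displacement $u$ with $|u|\le2q$, apply (19) to all translates of one shortest lattice path. This gives $\sum_x\|\nabla_{x,x+u}f\|^2\le Cq^2\mathcal D(f)$. There are at most $CQ$ such displacements.

*The second inequality.* If $|x-y|\le r\le q$, join the cells of $x$ and $y$ by a walk of between $2$ and $d+2$ steps through adjacent cells. Choose an independent uniform site in each intermediate cell. Apply repeatedly the bound
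$$
\|\nabla_{xy}f\|\le C(\|\nabla_{xz}f\|+\|\nabla_{zy}f\|),
$$
which is trivial if two of the sites coincide. Then square, average over the chosen sites, and sum over $x,y$ with weight $r^{-d}$.

A fixed pair of sites in adjacent cells receives total weight at most $r^{-d}\cdot Cr^d\cdot Q^{-1}$ as a first or last step. It receives at most $r^{-d}\cdot CQr^d\cdot Q^{-2}$ as an inner step. Both weights are at most $C/Q$, as required. ∎

### A.3. Proof of Lemma 4

For flips, $f=\sigma(0)$ has variance at least $c$ and $\mathcal E_c(f)\le1/N$.

For exchanges, any pair of distinct sites is mapped to any other by at most two transpositions. So all the probabilities $\mu(\sigma(x)\ne\sigma(y))$, $x\ne y$, are comparable to one number $p>0$. Let $\phi(x)$ be the distance from the first coordinate $x_1$ to $0$ in $\mathbb Z/n\mathbb Z$, and let $f=\sum_x\phi(x)\sigma(x)$. Then $\mathcal D(f)\le CNp$.

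Pair each $x$ satisfying $0\le x_1\le n/8$ with $x'=x+\lfloor n/2\rfloor e_1$. This gives at least $N/8$ disjoint pairs, each with $|\phi(x)-\phi(x')|\ge n/8$.

Given the marks of A.2, the law of $\sigma$ is invariant under independent fair swaps of those pairs whose two sites are free. The variance produced by these swaps is a lower bound for the total variance. Hence
$$
\mathrm{Var}_\mu f\ge\frac14\sum_{(x,x')}(\phi(x)-\phi(x'))^2\,e^{-2C_0}\mu(\sigma(x)\ne\sigma(x'))\ge cn^2Np .
$$
By (3), $\lambda(\mathcal K_c)\le\mathcal E_c(f)/\mathrm{Var}_\mu f\le C/(Nn^2)$. ∎
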